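# Rate-Free Fisher Testing: Peaks of the Huber-Periodogram for Robust Periodicity Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust periodicity detectors often apply Fisher's test to a periodogram computed by Huber regression. Existing theory describes a fixed number of ordinates of this periodogram, whereas a search for an unknown period uses the largest among order $N$ of them. In this paper, we prove that the standardized ordinates converge to a Poisson process, so that their maximum has a Gumbel limit. The noise is assumed $\phi$-mixing with no condition on the mixing rate, and its Huber score must have a bounded spectrum. It needs neither moments nor a density. The result covers zero-padded series, as well as other convex Lipschitz losses such as the absolute and quantile losses. We deduce that Fisher's test has the nominal asymptotic size if the score is uncorrelated, and asymptotic size one otherwise. A grouped version of the test has the nominal size under an unknown colored spectrum. An example shows that $\phi$-mixing cannot be replaced by absolute regularity.

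**Keywords:** time series; periodicity detection; Huber-periodogram; Fisher's test; uniform mixing; extreme values

## 1 Introduction

Hidden cycles in monitoring data are commonly found by looking for a large peak in the periodogram. Fisher's test [8] decides whether the peak is significant. Since a few outliers can distort every ordinate, the RobustPeriod algorithm of Wen et al. [22] computes the periodogram by Huber regression.

The main theoretical result of [22] is a scaled $\chi_2^2$ limit for one ordinate. It assumes a bounded density, a finite variance, and $\phi$-mixing with $\sum_m\sqrt{\phi(m)}<\infty$. It also allows at most $\sqrt N$ of $N$ residuals to leave the quadratic part of the loss, which excludes a positive fraction of outliers. Moreover, a limit for one ordinate does not determine the size of Fisher's test, which depends on events of probability of order $1/N$.

For the ordinary periodogram, such events are usually handled by moderate deviation estimates that hold uniformly over frequencies [17]. These estimates use a quantitative decay of dependence, so they are not available under a qualitative mixing assumption.

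In this paper we obtain the limit law of the peaks assuming only that $\phi(m)\to0$. The key observation is that the past can noticeably bias the next block of data at only a few frequencies. Until the last $O(N/\log N)$ observations, many frequencies still compete for the maximum, and a bias at a few of them has little effect. Qualitative mixing then suffices for the remaining blocks.

In summary, we remove the moment, density, mixing-rate and outlier-count conditions from the $\chi_2^2$ limit of [22]. Our main contribution strengthens that limit to a Poisson limit over all frequencies, and determines when Fisher's test is valid.

## 2 Related Work

The M-periodogram is due to Katkovnik [13]. Li obtained finite-dimensional limits for the Laplace, $L_p$ and quantile periodograms [14–16], and Fajardo et al. [7] studied the M-periodogram under long memory. The closest work on the Huber-periodogram is by Chen and Song [5]. They identify its limiting scale through the spectrum of the score and prove joint $\chi_2^2$ limits under strong mixing, taking a central limit theorem for the score as an assumption. Their Fisher-type test uses a fixed number of prespecified frequencies.

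For the maximum of the ordinary periodogram, Davis and Mikosch [6] proved the Gumbel limit for i.i.d. and linear sequences. Lin and Liu [17] extended it to causal processes whose physical dependence coefficients have tail sums $o(1/\log m)$. General Gaussian approximations for maxima of dependent sums also require decay or summability of dependence coefficients [1, 12]. We know of no published limit law for the maximum of a Huber-, Laplace or quantile periodogram, or for a periodogram maximum under $\phi$-mixing without a rate.

Several of our tools are classical. Lemma 3.2 combines Ibragimov's halving argument [10] with a stopping argument of Ottaviani and John–Nirenberg type; see Peligrad [18] for $\phi$-mixing sequences. Lemma 3.3 uses the convexity method of Pollard [20]. Lindeberg replacement and Gaussian interpolation for smooth functions of many variables appear in [2, 4]. The spreading of influence over many near-maximizers is related to superconcentration [3].

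## 3 Methodology

### 3.1 Framework Overview

We observe $x_1,\dots,x_N$ from a sequence $(x_t)_{t\ge1}$. Put $N'=\nu N$, where $\nu=1$ means no padding and $\nu=2$ means that $N$ zeros are appended, as in [22]. Call the resulting series $\tilde x_t$. Let $\gamma$ be a convex Lipschitz loss that tends to infinity at $\pm\infty$, and let $\psi$ be its right derivative. For $0<k<N'/2$, set $\omega_k=2\pi k/N'$ and $\mathbf e_{k,t}=(\cos t\omega_k,\sin t\omega_k)$. The M-periodogram is
$$
P_k=\frac{N'}4|\hat\beta(k)|^2,\qquad
\hat\beta(k)\in\arg\min_{\beta\in\mathbb R^2}\sum_{t=1}^{N'}\gamma(\tilde x_t-\mathbf e_{k,t}\cdot\beta).
$$
The Huber-periodogram is the case $\psi(v)=\max(-\zeta,\min(v,\zeta))$ with fixed $\zeta>0$.

Let $\mathcal F_n=\sigma(x_1,\dots,x_n)$, with $\mathcal F_0$ trivial, and
$$
\phi(m)=\sup_n\ \sup\{|\mathbb P(B\mid B')-\mathbb P(B)|:\ B'\in\mathcal F_n,\ \mathbb P(B')>0,\ B\in\sigma(x_t:t\ge n+m)\}.
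$$
We make three assumptions.

- **(A1)** The $x_t$ are identically distributed and $\phi(m)\to0$.
- **(A2)** The centered score $Y_t=\psi(x_t)-\mathbb E\psi(x_t)$ is second-order stationary, with autocovariance $r(\cdot)$ and a bounded spectral density.
- **(A3)** For some $p>0$, as $v\to0$,
$$\mathbb E\psi(x_1-v)=\mathbb E\psi(x_1)-pv+o\big(|v|/\log(1/|v|)\big).$$
If $\nu=2$, we also require $\mathbb E\psi(x_1)=0$ and $\gamma(v)=v^2/2$ near zero.

For the Huber loss, $\mathbb E\psi(x_1)-\mathbb E\psi(x_1-v)=\int_0^v\mathbb P(|x_1-s|<\zeta)\,ds$. The expansion in (A3) therefore holds whenever
$$p=\mathbb P(|x_1|<\zeta)>0,\qquad \mathbb P\big(\big||x_1|-\zeta\big|\le v\big)=o(1/\log(1/v))\quad(v\downarrow0).$$
For the absolute and quantile losses, a positive Hölder density near zero suffices.

Define
$$
d_k=\frac1{\sqrt N}\sum_{t=1}^NY_te^{\mathrm it\omega_k},\qquad
\sigma_k^2=\mathbb E|d_k|^2=\sum_{|j|<N}\Big(1-\frac{|j|}N\Big)r(j)\cos j\omega_k,
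$$
and put $S_k=\kappa\sigma_k^2$, where $\kappa=\nu/(p+\nu-1)^2$. By (A2), the $\sigma_k^2$ are uniformly bounded.

**Theorem 3.1.** *Assume (A1)–(A3). Let $\mathcal K=\mathcal K_N$ be a set of integers in $(0,N'/2)$ on which $\sigma_k^2\ge c_0$, for a fixed $c_0>0$.*

*(i) Fix $D$. Let $k_1,\dots,k_D\in\mathcal K$ be distinct and congruent modulo $\nu$; they may depend on $N$. Then the variables $P_{k_i}/S_{k_i}$ converge jointly in distribution to independent $\frac12\chi_2^2$ variables.*

*(ii) Suppose that $q=|\mathcal K|\ge c_0N$. Then the point process with points*
$$P_k/S_k-\log q,\qquad k\in\mathcal K,$$
*converges in distribution, in the vague topology on $(-\infty,\infty]$, to the Poisson process of intensity $e^{-y}dy$. In particular,*
$$
\mathbb P\Big(\max_{k\in\mathcal K}P_k/S_k-\log q\le y\Big)\to\exp(-e^{-y}),\qquad y\in\mathbb R.
$$

The proof has three components: 1) replacing $P_k$ by $\kappa|d_k|^2$; 2) bounding the influence of the past on many frequencies at once; 3) replacing the score, block by block, with Gaussian white noise.

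Throughout, $N$ is large. The positive constants $C,c$ do not depend on $N$, on the frequencies, or on the time intervals. We write $\mathbb E_n$ and $\mathbb P_n$ for conditioning on $\mathcal F_n$, and $\|Z\|_{s,n}=(\mathbb E_n|Z|^s)^{1/s}$. Conditional bounds hold almost surely. A conditional bound proved for finitely many deterministic coefficients extends to $\mathcal F_n$-measurable coefficients by rational approximation.

### 3.2 Uniform Linearization

Fix $m$ with $\phi(m)\le1/200$. We use Ibragimov's inequality [9]: an $\mathcal F_n$-measurable variable and a function of $(x_t)_{t\ge n+m}$, both square integrable, have correlation at most $2\sqrt{\phi(m)}$ in modulus.

**Lemma 3.2.** *Let $I_1<\dots<I_J$ be disjoint nonempty integer intervals to the right of $n$. Let $U_j$ be a centered function of $(x_t)_{t\in I_j}$ with $|U_j|\le M$. If $\operatorname{Var}(\sum_{j\ge i}U_j)\le v^2$ for every $i$, then*
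$$\mathbb P_n\Big(\Big|\sum_jU_j\Big|>y(M+v)\Big)\le3e^{-cy},\qquad y>0.$$
*One may always take $v^2=CJ^{1/4}\sum_j\operatorname{Var}U_j$. Moreover, for finitely many $\mathcal F_n$-measurable coefficients $\theta_t$,*
$$
\mathbb P_n\Big(\Big|\sum_{t>n}\theta_tY_t\Big|>y\|\theta\|_2\Big)\le3e^{-cy}. \tag{1}
$$

*Proof.* Let $T_i=\sum_{j\le i}U_j$, $\mathcal G_0=\mathcal F_n$, $\mathcal G_i=\mathcal F_{\max I_i}$, and $a=mM+3v$. Removing the first $m$ terms of $T_J-T_i$ and applying Chebyshev's inequality gives
$$\mathbb P(|T_J-T_i|>a\mid\mathcal G_i)\le\tfrac19+\phi(m)\le\tfrac14 .$$
This bound also holds at stopping times.

Starting from a stopping time, wait until $T$ has moved by more than $2a$. If this happens, the final displacement exceeds $a$ with conditional probability at least $3/4$. Hence such a move occurs with conditional probability at most $1/3$. Each move has size at most $3a$, so iteration gives $\mathbb P_n(|T_J|>3ai)\le3^{-i}$ for integers $i\ge1$.

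For the variance bound, split the indices into $m$ residue classes. Within a class, the variance of a sum is at most $1+2\sqrt{\phi(m)}\le2^{1/4}$ times the sum of the variances of its two halves. Apply this $\lceil\log_2J\rceil$ times and add the classes.

For (1), take singleton intervals. Then $M\le C\|\theta\|_2$, and (A2) allows $v=C\|\theta\|_2$. ∎

**Lemma 3.3.** *We have*
$$\max_{0<k<N'/2}\frac{\big|P_k/\kappa-|d_k|^2\big|}{1+|d_k|^2}=o_P(1/\log N).$$

*Proof.* The matrices $\mathbf e_{k,t}\mathbf e_{k,t}^T$ sum to $N/2$ times the identity over any $N$ consecutive times. Put $\Psi_k=\sum_{t\le N}\mathbf e_{k,t}\psi(x_t)$. If $\nu=1$ the regressors sum to zero, and if $\nu=2$ the score has mean zero. In both cases $|\Psi_k|=\sqrt N|d_k|$. Set $p'=p+\nu-1$ and $\beta_k^*=2\Psi_k/(Np')$. By (1), $\max_k|\beta_k^*|=O_P(N^{-1/2}\log N)$.

Let
$$R(x,v)=\gamma(x-v)-\gamma(x)+v\psi(x)=\int_0^v\big(\psi(x)-\psi(x-s)\big)ds.$$
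Then $0\le R\le C|v|$. For small $v$, (A3) gives $\mathbb ER(x_1,v)\le Cv^2$, and hence $\mathbb ER(x_1,v)^2\le C|v|^3$.

Consider the disc $|\beta|\le N^{-1/2}\log^2N$. Apply Lemma 3.2 on an $N^{-2}$-net of the disc, and use that the sum below is $CN$-Lipschitz in $\beta$. This gives
$$
\max_k\sup_\beta\Big|\sum_{t\le N}\big(R(x_t,\mathbf e_{k,t}\cdot\beta)-\mathbb ER(x_t,\mathbf e_{k,t}\cdot\beta)\big)\Big|=O_P(N^{-1/8}\log^4N)=o_P(N^{-1/9}).
$$
Up to this error and a term free of $\beta$, the objective on the disc equals
$$F_k(\beta)=-\beta\cdot\Psi_k+\sum_{t\le N}\mathbb ER(x_t,\mathbf e_{k,t}\cdot\beta)+(\nu-1)N|\beta|^2/4.$$
By (A3), there is $\varepsilon=o(1/\log N)$ such that, with $\rho=|\beta-\beta_k^*|$,
$$F_k(\beta)-F_k(\beta_k^*)\ge Np'\rho^2/4-\varepsilon N\rho(|\beta_k^*|+\rho).$$

On the circle $\rho=8\varepsilon|\beta_k^*|/p'+N^{-11/20}$, the right side is at least $cN^{-1/10}$. With probability tending to one, all these circles lie in the disc, and convexity places every minimizer inside its circle. Since $N'|\beta_k^*|^2/4=\kappa|d_k|^2$, the lemma follows. ∎

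If $\nu=1$ and $\mathbb E\psi(x_1)=0$, an intercept may also be fitted, as in [5, 16]. Append the coordinate $2^{-1/2}$ to $\mathbf e_{k,t}$. The design remains isotropic and the new coordinate of $\beta_k^*$ is $O_P(N^{-1/2})$, so the same proof applies to the two harmonic coefficients.

### 3.3 Block Estimates: Decouple the Past from Most Frequencies

#### 3.3.1 Conditional moments

Let $I=(n,n+L]\subset(0,N]$. An index $a$ specifies a frequency $k(a)$ and a function $e_a(t)$, equal to $\cos t\omega_{k(a)}$ or $\sin t\omega_{k(a)}$. Put
$$W_a=L^{-1/2}\sum_{t\in I}e_a(t)Y_t,\qquad \Gamma_{ab}=L^{-1}\sum_{t\in I}e_a(t)e_b(t).$$
Since the frequencies lie in $(0,\pi)$, for $k\ne l$ we have
$$
\Big|\sum_{t\in I}e^{\mathrm it(\omega_k\pm\omega_l)}\Big|\le\frac1{\sin(\pi|k-l|/N')}\le\frac N{|k-l|}. \tag{2}
$$
Thus $|\Gamma_{ab}|\le\min\{1,\,N/(L|k(a)-k(b)|)\}$. For nonnegative weights $w=(w_k)$, define
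$$[w]^2=\|w\|_2^2+\frac NL\sum_{k\ne l}\frac{w_kw_l}{|k-l|}.$$
When the weights are widely spread, $[w]$ is much smaller than $\|w\|_1$.

**Lemma 3.4.** *(i) There are constants $\delta_L\to0$ such that*
$$|\mathbb E_nW_a|+|\mathbb E_nW_aW_b-\mathbb EW_aW_b|\le\delta_L.$$

*(ii) Suppose that $|f_a|+\sum_b|f_{ab}|\le w_{k(a)}$ for all $a$, and put $Q=\sum_{a,b}f_{ab}(W_aW_b-\mathbb EW_aW_b)$. For $s\ge2$ and integers $1\le J\le L$,*
$$
\Big|\sum_af_a\mathbb E_nW_a\Big|\le C[w],\qquad
\|Q\|_{s,n}\le Cs^4\big(J[w]+J^{-1/8}\|w\|_1\big).
$$

*Proof.* (i) Removing the first $m'=\lceil L^{1/4}\rceil$ terms changes each $W_a$ by at most $CL^{-1/4}$. The conditional and unconditional laws of the remaining pair differ by at most $\phi(m')$ in total variation. Both laws have bounded fourth moments by (1). The Cauchy–Schwarz inequality gives the claim with $\delta_L=C(L^{-1/4}+\sqrt{\phi(m')})$.

(ii) The coefficients of the $Y_t$ in $\sum_af_aW_a$ have squared norm $\sum f_af_{a'}\Gamma_{aa'}\le4[w]^2$. The first bound now follows from (1). Similarly, $\sum f_{ab}W_aW_b=\sum_{t,t'}\theta_{tt'}Y_tY_{t'}$, where
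$$\sum_{t,t'}\theta_{tt'}^2=\sum f_{ab}f_{a'b'}\Gamma_{aa'}\Gamma_{bb'}\le4[w]^2.$$

Split $I$ into $J$ intervals $I_j$ of nearly equal length. For $i\ne j$, apply (1) to the later interval, conditionally on its past. Then apply Minkowski's inequality and (1) to the earlier interval. This gives
$$
\Big\|\sum_{t\in I_i,\,t'\in I_j}\theta_{tt'}Y_tY_{t'}\Big\|_{s,n}\le Cs^2\Big(\sum_{t\in I_i,\,t'\in I_j}\theta_{tt'}^2\Big)^{1/2}.
$$
By Cauchy–Schwarz, these terms and their means contribute at most $Cs^2J[w]$ in total.

Write the term with $t,t'\in I_j$ as $\|w\|_1U_j/J$. We have $\sum|f_{ab}|\le2\|w\|_1$, and the part of $W_a$ coming from $I_j$ has $\|\cdot\|_{4s,n}$-norm at most $CsJ^{-1/2}$. Hence $\|U_j\|_{2s,n}\le Cs^2$.

Truncate $U_j$ at $J^{1/8}$. Each discarded part has $\|\cdot\|_{s,n}$-norm at most $J^{-1/8}\|U_j\|_{2s,n}^2\le Cs^4J^{-1/8}$, and its mean obeys the same bound. By Lemma 3.2, the sum of the centered truncated parts has norm at most $CsJ^{5/8}$. Therefore $\|\sum_j(U_j-\mathbb EU_j)\|_{s,n}\le Cs^4J^{7/8}$, which completes the proof. ∎

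#### 3.3.2 Regular frequencies

Fix integers $K=K_N$ such that
$$\log K/\log\log N\to\infty,\qquad \log K=o(\sqrt{\log N}). \tag{3}$$
By (1), every deterministic set $\mathcal E$ of $O(K^4)$ frequencies is negligible, in the sense that
$$\max_{k\in\mathcal E}|d_k|^2=O_P(\log^2K)=o_P(\log N). \tag{4}$$

The next lemma shows that our assumptions force some smoothness of the spectrum. Its first conclusion is of the type found by Ibragimov and Solev [11] for absolutely regular Gaussian sequences.

**Lemma 3.5.** *We have $\sum_{j\ge1}j\,r(j)^2<\infty$. There is a set $\mathcal R\subset\mathcal K\cap[K,N'/2-K]$ with $|\mathcal K\setminus\mathcal R|\le CK^2$ such that, for every block $I$ and all $k=k(a)$, $l=k(b)$ in $\mathcal R$,*
$$|\mathbb EW_aW_b-\sigma_k\sigma_l\Gamma_{ab}|\le CK^{-1}\sqrt{N/L}. \tag{5}$$

*Proof.* Take $\theta_t=\mathbb E_nY_t$ on a finite range in (1). Then $\|\theta\|_2^2=\mathbb E_n\sum\theta_tY_t\le C\|\theta\|_2$, so $\sum_{t>n}(\mathbb E_nY_t)^2\le C$. For $t>n$ and a deterministic unit vector $\theta$, (A2) gives
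$$\sum_{t'\le n}\theta_{t'}r(t-t')=\mathbb E\Big[\mathbb E_nY_t\sum_{t'\le n}\theta_{t'}Y_{t'}\Big]\le C\big(\mathbb E(\mathbb E_nY_t)^2\big)^{1/2}.$$
Maximize over $\theta$, square, and sum over $t>n$. We obtain $\sum_{j\ge1}\min(j,n)r(j)^2\le C$, and the first claim follows as $n\to\infty$.

Next put
$$T_j(k)=\sum_{j<j'<N}r(j')e^{\mathrm ij'\omega_k},\qquad \epsilon_k^2=\frac1N\sum_{j=0}^{N-1}|T_j(k)|^2,\qquad \Lambda_k=\sum_{|j|<N}r(j)\cos j\omega_k.$$
Discrete Parseval gives $\sum_k\epsilon_k^2\le\nu\sum_{j\ge1}j\,r(j)^2\le C$. Let $\mathcal R$ consist of those $k\in\mathcal K\cap[K,N'/2-K]$ with $\epsilon_k\le1/K$. It omits at most $CK^2$ indices.

For $t\in I$,
$$\sum_{t'\in I}r(t'-t)e^{\mathrm it'\omega_k}=e^{\mathrm it\omega_k}\big(\Lambda_k-T_{n+L-t}(k)-\overline{T_{t-n-1}(k)}\big).$$
Take the real or imaginary part, multiply by $e_b(t)/L$, and sum over $t$. This yields $|\mathbb EW_aW_b-\Lambda_k\Gamma_{ab}|\le2\epsilon_k\sqrt{N/L}$. The case $I=(0,N]$ gives $|\sigma_k^2-\Lambda_k|\le4\epsilon_k$.

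Hence (5) holds with $\sigma_k^2$ in place of $\sigma_k\sigma_l$, and by symmetry with $\sigma_l^2$. Since $\sigma_k\sigma_l$ lies between these two numbers, (5) follows. ∎

### 3.4 Gaussian Comparison for the Peaks

#### 3.4.1 Hybrid transforms

Put $\ell=\log q$ and $\langle z\rangle=(1+|z|^2)^{1/2}$, and identify $\mathbb C$ with $\mathbb R^2$. Let $\eta_t$ be i.i.d. standard normal variables, independent of the data. For $k\in\mathcal R$ and $0\le n\le n'\le N$, define
$$
V_k^{n,n'}=2\sqrt{\frac\ell N}\Big(\frac1{\sigma_k}\sum_{t\le n}Y_te^{\mathrm it\omega_k}+\sum_{n<t\le n'}\eta_te^{\mathrm it\omega_k}\Big),
$$
$$X_k^{n,n'}=\langle V_k^{n,n'}\rangle-\ell(1+n'/N),\qquad \xi_k^n=\exp\big(\tfrac34X_k^{n,n}\big).$$

We weight the peaks by
$$h(y)=\frac{e^{3y/2}}{1+e^{3y/4}}.$$
This function satisfies $h(y)\le e^{3y/4}$, $\frac34\le(\log h)'\le\frac32$, $|h^{(j)}|\le Ch$ for $j\le3$, and $\int h(y)e^{-y}dy<\infty$.

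**Lemma 3.6.** *Uniformly over $n\le n'\le N$ and distinct $k,l\in\mathcal R$,*
$$\mathbb E_nh(X_k^{n,n'})\le Ce^{-(n'-n)\ell/(8N)}\xi_k^n, \tag{6}$$
$$\mathbb Eh(X_k^{0,n'})\le C/q, \tag{7}$$
$$\mathbb E\,\xi_k^n\xi_l^n\le Cq^{-1.02}. \tag{8}$$

*Proof.* For $k,l\in\mathcal R$, possibly equal, every interval sum of $e^{\mathrm it(\omega_k+\omega_l)}$ is $O(N/K)$. Put $u=(n'-n)\ell/N$. The Gaussian part $\Xi$ of $V_k^{n,n'}$ therefore has variance at most $2u+1$ in every direction.

Let $z$ range over the twelfth roots of unity. Then $\frac34|\Xi|\le0.78\max_z\operatorname{Re}(z\Xi)$, so $\mathbb Ee^{3|\Xi|/4}\le Ce^{5u/8}$. Since $X_k^{n,n'}\le X_k^{n,n}+|\Xi|-u$, we obtain (6).

The same variance bound gives $\mathbb P(|\Xi|>v)\le e^{-v^2/(4u+2)}\le e^{u+1/2-v}$ for $v\ge0$. Hence $\mathbb P(X_k^{0,n'}>y)\le Ce^{-\ell-y}$ for all real $y$. Integration against $h'$ proves (7).

For (8), put $s=n/N$ and fix unit complex numbers $z,z'$. Let
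$$Z=\operatorname{Re}(zV_k^{n,n}+z'V_l^{n,n}),\qquad \theta_t=\operatorname{Re}(ze^{\mathrm it\omega_k}+z'e^{\mathrm it\omega_l}).$$
Expanding the square and using the first inequality in (2) gives
$$N^{-1}\sum_{t\le n}\theta_t^2\le s+\min(s,2/\pi)+o(1). \tag{9}$$

Fix a small $\tau>0$ and cut $(0,n]$ into blocks of length $\lfloor\tau N/\ell\rfloor$ and one shorter block. Let $Z_I$ be the contribution of a full block $I$ to $Z$. By Lemma 3.4(i) and (5), given the past of $I$, it has mean $o(1)$ and second moment $4(\ell/N)\sum_{t\in I}\theta_t^2+o(1)$. By (1), the conditional mean of $|Z_I|^3e^{|Z_I|}$ is at most $C\tau^{3/2}$. Thus, for $0\le\lambda\le1$, the conditional mean of $e^{\lambda Z_I}$ is at most
$$\exp\Big(2\lambda^2\frac\ell N\sum_{t\in I}\theta_t^2+C\tau^{3/2}+o(1)\Big).$$
The short block contributes a bounded factor. Multiplying these bounds and then letting $\tau\downarrow0$, we get
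$$\ell^{-1}\log\mathbb Ee^{\lambda Z}\le2\lambda^2\big(s+\min(s,2/\pi)\big)+o(1). \tag{10}$$

For every $\lambda>3/4$, the quantity $\frac34(|V_k^{n,n}|+|V_l^{n,n}|)$ is bounded by the maximum of $\lambda Z$ over a fixed finite set of pairs $(z,z')$. Letting $\lambda\downarrow3/4$ yields
$$
\ell^{-1}\log\mathbb E\xi_k^n\xi_l^n\le\tfrac98\big(s+\min(s,\tfrac2\pi)\big)-\tfrac32(1+s)+o(1)\le-\tfrac32+\tfrac3{2\pi}+o(1).
$$
The last constant is smaller than $-1.022$. ∎

#### 3.4.2 Replacement without a mixing rate

Call $\chi\in C^3(\mathbb R)$ *admissible* if $0<\chi\le Ch$ and $|\chi^{(j)}|\le C\chi$ for $j\le3$. Constants below may depend on $\chi$. Put
$$A=\max_{0\le n\le n'\le N}\mathbb E\sum_{k\in\mathcal R}h(X_k^{n,n'}),$$
which is finite for each $N$. We first bound the replacement error in terms of $A$, and then use that bound to control $A$ itself.

**Proposition 3.7.** *We have $A\le C$. If $\chi$ is admissible and $\Phi(v)=v$ or $\Phi(v)=e^{-v}$, then*
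$$
\max_{n\le n'\le N}\Big|\mathbb E\Phi\Big(\sum_{k\in\mathcal R}\chi(X_k^{n,n'})\Big)-\mathbb E\Phi\Big(\sum_{k\in\mathcal R}\chi(X_k^{0,n'})\Big)\Big|\to0. \tag{11}
$$

*Proof.* Fix $n\le n'$. For $V\in(\mathbb R^2)^{\mathcal R}$, let $\chi_k(V)$ and $h_k(V)$ be the values of $\chi$ and $h$ at $\langle V_k\rangle-\ell(1+n'/N)$. Put $H=\Phi(\sum_k\chi_k)$.

The derivatives of $\langle\cdot\rangle$ of orders one to three are bounded. So are $\Phi'(v)$, $v\Phi''(v)$ and $v^2\Phi'''(v)$ for $v\ge0$. The chain rule gives
$$
|\partial_aH|+\sum_b|\partial_a\partial_bH|+\sum_{b,b'}|\partial_a\partial_b\partial_{b'}H|\le Ch_{k(a)}. \tag{12}
$$
We also have
$$e^{-3|\Delta_k|/2}\le h_k(V+\Delta)/h_k(V)\le e^{3|\Delta_k|/2}. \tag{13}$$

*Step 1: the blocks.* Fix a small $\tau>0$. Constants without a subscript will not depend on $\tau$. Working backwards from $n_0=n$, set
$$L_j=\lfloor\tau j^{-3/4}N/\ell\rfloor,\qquad n_j=n_{j-1}-L_j,\qquad \tau_j=L_j\ell/N,$$
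for as long as $n_j\ge0$. There are at most $C_\tau\ell^4$ blocks $(n_j,n_{j-1}]$, and they satisfy
$$L_j\ge c_\tau N/\ell^4,\qquad (n'-n_j)\ell/N\ge j\tau_j\ge\tau j^{1/4}/2. \tag{14}$$
An initial interval of length at most $\tau N/\ell$ is left over.

For block $j$, write $V^{n_{j-1},n'}=U+\Delta$ and $V^{n_j,n'}=U+\Delta'$, where $U$ omits the block. Here $\Delta_a=2\sqrt{\tau_j}\,W_a/\sigma_{k(a)}$, while $\Delta'$ is centered Gaussian with covariance $4\tau_j\Gamma$. Given $\mathcal F_{n_j}$, the vectors $U,\Delta,\Delta'$ are independent.

*Step 2: the weights are spread out.* Put $w_k=\mathbb E_{n_j}h_k(U)$. By (13) and the independence of $\Delta'$, we have $w_k\le C\mathbb E_{n_j}h(X_k^{n_j,n'})$. Hence
$$\mathbb E\|w\|_1\le CA. \tag{15}$$

Write $\xi=\xi^{n_j}$. Since $h(X_k^{n_j,n_j})=\xi_k^2/(1+\xi_k)$,
$$\|\xi\|_2\le\sum_{\xi_k>1}\xi_k+1+\sum_{\xi_k\le1}\xi_k^2\le1+2\sum_kh(X_k^{n_j,n_j}).$$
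By (8), the off-diagonal part of $[\xi]^2$ has mean at most $C(N/L_j)q^{-0.02}\log N=o(1)$. Thus $\mathbb E[\xi]\le2+2A$. Now (6) and (14) give
$$\mathbb E[w]\le C(1+A)e^{-\tau j^{1/4}/16}. \tag{16}$$

*Step 3: replacing one block.* Expand $H$ to second order at $U$. With $k=k(a)$ and $l=k(b)$, set
$$f_a=\frac{2\sqrt{\tau_j}}{\sigma_k}\mathbb E_{n_j}\partial_aH(U),\qquad f_{ab}=\frac{2\tau_j}{\sigma_k\sigma_l}\mathbb E_{n_j}\partial_a\partial_bH(U).$$
By (12), $|f_a|+\sum_b|f_{ab}|\le Cw_{k(a)}$. With $Q$ as in Lemma 3.4,
$$
\mathbb E_{n_j}\big(H(U+\Delta)-H(U+\Delta')\big)=\sum_af_a\mathbb E_{n_j}W_a+\mathbb E_{n_j}Q+\sum_{a,b}f_{ab}(\mathbb EW_aW_b-\sigma_k\sigma_l\Gamma_{ab})+\mathrm{Rem}.
$$

Let $\delta=\max_j\delta_{L_j}$, which tends to zero by (14). By Lemma 3.4(i), the first two terms together are at most $C\delta\|w\|_1$ in modulus. By Lemma 3.4(ii), with $s=2$ and $J=j^{16}\le L_j$, they are also at most $C(j^{16}[w]+j^{-2}\|w\|_1)$. The third term is bounded using (5).

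For the remainder, use $3|\Delta_a\Delta_b\Delta_{b'}|\le|\Delta_a|^3+|\Delta_b|^3+|\Delta_{b'}|^3$ and the symmetry of third derivatives. Then (12), (13) and (1) give
$$|\mathrm{Rem}|\le C\sum_kw_k\,\mathbb E_{n_j}\big(|\Delta_k|^3e^{3|\Delta_k|/2}+|\Delta_k'|^3e^{3|\Delta_k'|/2}\big)\le C\tau_j^{3/2}\|w\|_1.$$
By (15) and (16), replacing block $j$ changes $\mathbb EH$ by at most
$$
C(1+A)\Big(\min\big\{\delta,\ j^{16}e^{-\tau j^{1/4}/16}+j^{-2}\big\}+C_\tau\ell^2/K+\tau^{3/2}j^{-9/8}\Big). \tag{17}
$$
For the leftover interval, (15) still holds. The mean value theorem, with (12), (13) and (1), bounds its replacement error by $C\sqrt\tau A$.

*Step 4: summation.* Sum (17) over $j$. The minima have sum $o(1)$ by dominated convergence; this needs no rate for $\delta$. The middle terms have sum at most $C_\tau\ell^6/K=o(1)$, by (3). The left side of (11) is therefore at most $(C\sqrt\tau+o(1))(1+A)$. Since $\tau$ is arbitrary, it is $o(1)(1+A)$.

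Take $\Phi(v)=v$ and $\chi=h$. By (7), $A\le C+o(1)(1+A)$. Hence $A$ is bounded, and (11) follows in general. ∎

#### 3.4.3 Proof of Theorem 3.1

*Proof of (ii).* Let $V_k^*$, $k\in\mathcal R$, be independent centered Gaussian vectors with covariance $2\ell$ times the identity, independent of everything else. Each $V_k^{0,N}$ has this same marginal law.

Take $n'=N$ and $H=\exp(-\sum_k\chi_k)$ with $\chi$ admissible. For $0\le u\le1$, put $V(u)=\sqrt u\,V^{0,N}+\sqrt{1-u}\,V^*$. Differentiation in $u$, Gaussian integration by parts and (2) give
$$
|\mathbb EH(V^{0,N})-\mathbb EH(V^*)|\le C\sum_{k\ne l}\frac{\ell}{|k-l|}\sup_u\mathbb E\big(h_k(V(u))h_l(V(u))\big).
$$
By (9), each $\operatorname{Re}(zV_k(u)+z'V_l(u))$ has variance at most $4\ell(1+2/\pi+o(1))$. So (10) holds for these Gaussian variables with $s=1$, and the expectations on the right are at most $Cq^{-1.02}$. The whole sum is $O(\ell^2q^{-0.02})$. Together with Proposition 3.7, this shows that
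$$\mathbb EH(V^{N,N})-\mathbb EH(V^*)\to0. \tag{18}$$

If $\chi_0\ge0$ is smooth and compactly supported, then $\chi_0+\varepsilon h$ is admissible for every $\varepsilon>0$. Removing $\varepsilon h$ changes each expectation in (18) by at most $\varepsilon A$. Thus (18) also holds with $\chi=\chi_0$.

The relation $\langle V_k\rangle-2\ell=y$ is equivalent, for $y\ge1-2\ell$, to
$$|V_k|^2/(4\ell)-\ell=y+(y^2-1)/(4\ell). \tag{19}$$
The variables $|V_k^*|^2/(4\ell)$ are independent standard exponentials, and $|\mathcal R|/q\to1$. Hence the points $\langle V_k^*\rangle-2\ell$ converge to the stated Poisson process. By (18), the Laplace functionals of the points $X_k^{N,N}$ have the same limit. No point escapes to $+\infty$, because $\mathbb P(\max_kX_k^{N,N}>y)\le A/h(y)$.

The right side of (19) is increasing on $y\ge1-2\ell$ and converges locally uniformly to $y$. Since $|V_k^{N,N}|^2/(4\ell)=|d_k|^2/\sigma_k^2$, the Poisson limit holds for the points $|d_k|^2/\sigma_k^2-\ell$, $k\in\mathcal R$. By (4), adding the indices in $\mathcal K\setminus\mathcal R$ does not change it. In particular, $\max_{\mathcal K}|d_k|^2=O_P(\log N)$. Lemma 3.3 then gives $\max_{\mathcal K}\big|P_k/S_k-|d_k|^2/\sigma_k^2\big|=o_P(1)$. ∎

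Part (i) needs only a standard blocking argument; compare the central limit theorems for weighted sums in [19].

*Proof of (i).* Let $k\equiv l\pmod\nu$. The sum of $e^{\mathrm it(\omega_k+\omega_l)}$ over $1\le t\le N$ vanishes, and so does the sum of $e^{\mathrm it(\omega_k-\omega_l)}$ if $k\ne l$. Collecting terms by lag, we bound $|\mathbb Ed_kd_l|$, and also $|\mathbb Ed_k\overline{d_l}|$ for $k\ne l$, by $N^{-1}\sum_{|j|<N}|j\,r(j)|$. This tends to zero: split the sum at a large fixed lag and apply Cauchy–Schwarz with $\sum j\,r(j)^2<\infty$. Thus the real and imaginary parts of the $d_{k_i}/\sigma_{k_i}$ have limiting covariance one half of the identity.

Let $Z$ be a fixed linear combination of these parts. Split it into $J$ nearly equal time blocks $Z_j$, with $J$ fixed. By (1) and Lemma 3.4(i), the conditional mean of $e^{\mathrm iZ_j}$ given the past of its block is
$$\exp(-\tfrac12\mathbb EZ_j^2)+O(J^{-3/2})+o(1),$$
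with deterministic error bounds. Lemma 3.4(i) also shows that distinct blocks have covariance $o(1)$. Therefore $\mathbb Ee^{\mathrm iZ}=\exp(-\frac12\mathbb EZ^2)+O(J^{-1/2})+o(1)$. Letting $J\to\infty$ proves joint normality, and Lemma 3.3 completes the proof. ∎

### 3.5 Fisher's Test for Robust Periodicity Detection

#### 3.5.1 The classical test

Use all $q=\lceil N'/2\rceil-1$ frequencies and put $g=\max_kP_k/\sum_kP_k$. For $0<\alpha<1$, let $g_{q,\alpha}$ be Fisher's critical value. It is the upper $\alpha$-quantile of the same ratio for $q$ independent standard exponentials.

**Corollary 3.8.** *Assume (A1)–(A3) and $r(0)>0$. Then*
$$
\mathbb P(g>g_{q,\alpha})\to
\begin{cases}\alpha,&\text{if } r(j)=0\text{ for all }j\ne0,\\ 1,&\text{otherwise.}\end{cases}
$$

*Proof.* Extend the definitions of $d_k$ and $\sigma_k^2$ to $0\le k<N'$. Parseval gives $\sum_{k=0}^{N'-1}|d_k|^2=\nu\sum_{t\le N}Y_t^2$, and $\operatorname{Var}(\sum Y_t^2)\le CN^{5/4}$ by Lemma 3.2. The ordinates at frequencies $0$ and $\pi$ are $O_P(1)$. Symmetry and Lemma 3.3 now yield
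$$q^{-1}\sum_kP_k=\kappa r(0)+o_P(1/\log N).$$
For independent exponentials, $qg-\log q$ has the Gumbel limit. Hence $qg_{q,\alpha}-\log q\to y_\alpha:=-\log(-\log(1-\alpha))$.

If the score is uncorrelated, then $S_k=\kappa r(0)$, and Theorem 3.1(ii) gives the first case.

Suppose instead that $r(j)\ne0$ for some $j\ge1$. Over $0\le k<N'$, the bounded numbers $\sigma_k^2-r(0)$ have average zero, and their average against $\cos j\omega_k$ tends to $r(j)$. Their positive parts thus have average at least $|r(j)|/2-o(1)$. So a fraction of them, bounded away from zero, exceed $|r(j)|/4$. Apply Theorem 3.1(ii) to the corresponding indices in $(0,N'/2)$. It gives $qg\ge(1+c)\log q$ with probability tending to one. ∎

#### 3.5.2 A grouped test for colored noise

The failure in the second case can be repaired by local normalization, following the idea of the grouped periodogram test [21]. Let $\mathcal K$ be an interval of integers. Divide it into groups $G$ of consecutive indices with $K\le|G|<2K$, where $K$ satisfies (3). Let $\bar P_k$ be the average of the $P_l$ over the group containing $k$.

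**Corollary 3.9.** *Under the assumptions of Theorem 3.1(ii), its conclusion holds with $\bar P_k$ in place of $S_k$. In particular, the test that rejects when*
$$\max_{k\in\mathcal K}P_k/\bar P_k>\log q+y_\alpha$$
*has asymptotic size $\alpha$.*

*Proof.* Put $Q_G=|G|^{-1}\sum_{k\in G}(|d_k|^2-\sigma_k^2)$. Apply Lemma 3.4(ii) with $I=(0,N]$, $w=\mathbf 1_G/|G|$, $J=\lceil K^{1/4}\rceil$ and $s=\log N$. Here $[w]^2\le C(\log K)/K$, so $\|Q_G\|_{s,0}\le Cs^4K^{-1/32}$. There are at most $N=e^s$ groups, and therefore $\max_G|Q_G|=o_P(1/\log N)$. By Lemma 3.3, $\bar P_k$ equals the group average of the $S_l$ up to a uniform error $o_P(1/\log N)$.

Discrete Parseval and Lemma 3.5 give
$$\sum_k(\sigma_{k+1}^2-\sigma_k^2)^2\le\frac CN\sum_{|j|<N}j^2r(j)^2\le C.$$
A group on which $\sigma_k^2$ oscillates by more than $1/K$ contributes at least $1/(2K^3)$ to this sum. Such groups contain $O(K^4)$ indices in total. On them, $\bar P_k\ge c$ with probability tending to one, so $\max P_k/\bar P_k=o_P(\log N)$ by (4). On the other groups, $\bar P_k/S_k=1+o_P(1/\log N)$ uniformly. Theorem 3.1(ii) completes the proof. ∎

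## 4 Comparisons and Discussions

### 4.1 Comparisons with Existing Results

| Result | Periodogram | Dependence | Moments of the data | Frequencies |
|---|---|---|---|---|
| Wen et al. [22] | Huber | $\sum\sqrt{\phi(m)}<\infty$ | second | one |
| Chen and Song [5] | asymmetric Huber | strong mixing, with the CLT assumed | none | fixed number |
| Lin and Liu [17, Thm. 2.2] | ordinary | physical dependence, tail $o(1/\log m)$ | order above two | all |
| Theorem 3.1 | convex Lipschitz loss | $\phi(m)\to0$ | none | all |

Each result also has a condition on the spectrum. The dependence classes of [5] and [17] differ from ours, and we do not claim to contain them.

For fixed $\zeta$, the outlier-count condition of [22] forces $\mathbb P(|x_1|>\zeta)=0$, by the law of large numbers. Under the hypotheses of that paper we thus have $\psi(x_t)=x_t$ and $p=1$, and (A1)–(A3) hold with $\nu=1$. Theorem 3.1(i) then recovers its limit, including the scale.

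### 4.2 Necessity of a Condition beyond Absolute Regularity

Absolute regularity, or $\beta$-mixing, requires the total variation distance between the conditional and unconditional laws of the distant future to vanish in mean. In $\phi$-mixing it must vanish uniformly. The weaker property is not enough for our results.

**Proposition 4.1.** *For the Huber loss and $\nu=1$, there is a bounded, strictly stationary, absolutely regular sequence with uncorrelated score that satisfies (A2) and (A3), but for which $\mathbb P(g>g_{q,\alpha})\to1$.*

*Proof.* Cut the integers into segments by a stationary renewal process whose spacings $T$ satisfy $\mathbb P(T\ge j)=j^{-3/2}$. On a segment starting at $t_0$, put
$$x_t=\tfrac\zeta4\cos(\Theta+(t-t_0)\Omega),$$
where $(\Theta,\Omega)$ is uniform on $[0,2\pi)^2$ and drawn independently for each segment.

The sequence is stationary, centered and uncorrelated, and (A3) holds with $p=1$. The current phase, frequency and remaining segment length form a stationary Markov chain. This chain regenerates with an aperiodic spacing law of finite mean. It therefore converges in total variation from every state, and so it is absolutely regular.

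Each least-squares harmonic fit has amplitude at most $\zeta/2$, so its residuals are at most $3\zeta/4$. It is therefore the unique Huber fit, and $P_k=|d_k|^2$.

With probability tending to one, $(0,N]$ contains at least $cN$ full segments. Among them, again with probability tending to one, is a segment $I$ with $|I|\ge N^{0.6}$ and $|\sin\Omega|\ge1/2$. Put $y_t=\mathbf 1_I(t)e^{\mathrm i(\Theta+(t-t_0)\Omega)}$. Parseval and the bound for geometric sums give
$$
cN^{0.6}\le\Big|\sum_tx_ty_t\Big|\le\frac{\max_{0\le k<N}|d_k|}{\sqrt N}\sum_{k=0}^{N-1}\Big|\sum_ty_te^{-\mathrm it\omega_k}\Big|\le C\sqrt N\log N\max_{0\le k<N}|d_k|.
$$
The ordinates at $0$ and $\pi$ are $O_P(1)$, and $\sum_kP_k\le CN$. Hence $qg\ge N^{0.1}$ with probability tending to one. ∎

### 4.3 Scope

Our results are asymptotic statements under the null hypothesis, for a fixed loss. They give no finite-sample error rate. They also do not cover an estimated Huber threshold, or the detrending and rescaling steps in the full RobustPeriod pipeline.

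## 5 Conclusion

We proved a Poisson limit for the peaks of the Huber-periodogram under $\phi$-mixing, with no mixing rate and no moment assumption. The proof uses a bound on how many frequencies the past can influence at once. Within this class of noise, Fisher's test has the nominal asymptotic size exactly when the score is uncorrelated, and grouping restores that size for colored noise. Data-dependent thresholds and detrending remain to be studied.
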